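\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\K}{\mathsf{K}}
\DeclareMathOperator{\arccot}{arccot}

\begin{document}

\title{Track, Speed, and Time Limits\\for Cart-Pole Swing-Up}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A recent reachability analysis of cart-pole swing-up bounds the cart's excursion by the product of its speed bound and the swing-up time. We determine how far any controller can improve these three quantities. For the frictionless cart-pole moving from hanging rest to upright rest, with limits on the cart's position, speed and acceleration, we give the minimum time in closed form up to absolute constant factors, for all values of the three limits. The lower bound already holds for raising the pole to the horizontal. At a fixed speed limit, the shortest track that allows a swing-up in a long time $T$ has length of order $1/T$ if the acceleration limit is fixed, and is exponentially small in $T$ if acceleration is unrestricted. In the second case we find the exact exponent for every speed limit. The speed--time product, in contrast, never falls below a constant multiple of the pole length. For reaching the horizontal from rest, we find the best constant in the slow-cart and fast-cart limits.
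\end{abstract}

\section{Introduction}

Swinging up a pendulum on a cart takes time, track length and cart speed, and a useful guarantee has to bound all three. Jaffar~\cite{jaffar} studies an energy-based swing-up law followed by an LQR stabilizer. A Lyapunov function supplies a speed bound $\bar v$, and integration up to the switching time $T_{\mathrm{sw}}$ gives \cite[Lemma~4]{jaffar}
\begin{equation}
 |\dot x|\le \bar v,\qquad |x|\le \bar x=\bar v\,T_{\mathrm{sw}}.
 \label{eq:source}
\end{equation}
The switching time is obtained by simulation, and the resulting $\bar x$ is too large to certify the handoff. This raises two questions. How small can the product $\bar vT_{\mathrm{sw}}$ be made by changing the controller? And which combinations of excursion, speed and time are achievable at all?

Energy control~\cite{astrom} has been adapted to restricted tracks in several ways~\cite{chatterjee,yang,turker}, and the swing-up times of particular laws have been compared~\cite{furuta}. Among results that cover every controller, Mason, Broucke and Piccoli~\cite{mason} describe the time-optimal swing-up when only the cart's acceleration is bounded. The closest quantitative result is due to Ovseevich~\cite{ovseevich}. He shows that damping a pendulum with a torque of size $\varepsilon$ takes time of order $1/\varepsilon$, and he finds the limiting constant. Ternovski et al.~\cite{ternovski} solve a minimum-time problem for a pendulum of variable length. These three works have no track or cart-speed constraint, and we know of no earlier matching upper and lower bounds under those constraints.

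On a short track the relevant mechanism is vibration. A rapidly shaken pivot creates an effective potential~\cite{kapitza,landau}, and Bressan and Rampazzo~\cite{bressan} develop this effect into a control theory for moving constraints. For horizontal shaking, however, the effective torque vanishes at both the hanging and the upright position. The averaged system can therefore neither leave the first nor reach the second. The minimum time depends on the terms that averaging discards, which have the size of the track.

We work with the frictionless model of~\cite{jaffar}, in units where the pole length $\ell$ and gravity $g$ equal one. Let $T^*(L,V,A)$ be the minimum time of a rest-to-rest swing-up with $|x|\le L$, $|\dot x|\le V$ and $|\ddot x|\le A$. We make three contributions.

(i)~For all $L,V,A$, up to absolute constant factors,
\begin{equation}
 T^*\asymp\Theta\triangleq\frac1A+\frac1V+\frac1{bw}\log\Bigl(1+\frac{b^2}{d}\Bigr),
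 \label{eq:Theta}
\end{equation}
where
\begin{equation}
\begin{gathered}
 d=\min\{L,1\},\qquad w=\min\{V,\sqrt{Ad}\},\\
 b=\min\{w,1\}
\end{gathered}
\label{eq:dwb}
\end{equation}
(Theorem~\ref{thm:main}). The lower bound applies to every handoff at or above the horizontal.

(ii)~For unrestricted acceleration and each fixed $V$,
\[
 T^*(L,V,\infty)=\tau(V)\log(1/L)+O_V(1)\quad\text{as }L\to0,
\]
with an explicit $\tau(V)$ (Theorem~\ref{thm:rate}). The maneuver that attains this rate changes from parametric resonance to steady shaking at $V\approx1.044$.

(iii)~If only the speed is limited, the least speed--time product that raises the pole from rest to the horizontal tends to a constant close to $2.335\,\ell$ as $V\to0$. It is at least $\pi\ell/2$ for $V\ge1$, and tends to $\pi\ell/2$ as $V\to\infty$ (Theorem~\ref{thm:product}).

\section{System Description and Equations of Motion}

Let $x$ be the cart position, $v=\dot x$, and $\theta$ the pole angle from the downward vertical. Write $s_\theta=\sin\theta$ and $c_\theta=\cos\theta$. Length is measured in units of $\ell$ and time in units of $\sqrt{\ell/g}$. With cart mass $M$ and pole mass $m$, the force
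$F=(M+ms_\theta^2)\ddot x-ms_\theta(\dot\theta^2+c_\theta)$
produces any prescribed acceleration $\ddot x$. The pole then obeys
\begin{equation}
 \ddot\theta=-\gamma s_\theta-\ddot x\,c_\theta
 \label{eq:eom}
\end{equation}
with $\gamma=1$. Other values of $\gamma$ arise from the following symmetries, and $\gamma=1$ unless stated otherwise.
\begin{itemize}
\item \emph{Reversal} $t\mapsto-t$ and \emph{reflection} $(x,\theta)\mapsto(-x,-\theta)$ preserve \eqref{eq:eom}.
\item \emph{Inversion} $(x,\theta,\gamma)\mapsto(-x,\theta-\pi,-\gamma)$ exchanges the two equilibria.
\item \emph{Rescaling by $\sigma$}, which uses $\sigma t$ as the new time, divides speeds by $\sigma$, and accelerations and $\gamma$ by $\sigma^2$.
\end{itemize}

\begin{definition}[\textsc{Admissible swing-up}]
Let $0<V<\infty$ and $0<L,A\le\infty$. A cart motion with Lipschitz velocity is \emph{admissible} if $|x|\le L$, $|v|\le V$ and $|\ddot x|\le A$ almost everywhere. The cart is \emph{parked} when $x=v=0$. A \emph{swing-up} takes $(x,v,\theta,\dot\theta)$ from $(0,0,0,0)$ to $(0,0,\pi,0)$, with $\theta$ taken modulo $2\pi$. The infimum of the durations of admissible swing-ups is $T^*(L,V,A)$.
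\end{definition}

The letters $c,C$ denote positive absolute constants that may change from line to line, and $X\asymp Y$ means $cY\le X\le CY$. We write
\begin{equation}
 I(\delta,\omega)\triangleq\int_0^1\frac{dr}{\delta+\omega^2r}
 =\frac1{\omega^2}\log\Bigl(1+\frac{\omega^2}\delta\Bigr).
\end{equation}
The last term of $\Theta$ equals $I(d,b)/\max\{w,1\}$. A free oscillation that passes $\theta=0$ at speed $r<2$ has period
\begin{equation}
 P(r)=4\K(r/2)\le C+C\log\frac{2}{2-r},
 \label{eq:period}
\end{equation}
where $\K(k)$ is the complete elliptic integral of the first kind with modulus $k$.

\paragraph{Removing the acceleration}
The momentum $p=\dot\theta+vc_\theta$ satisfies
\begin{equation}
 \dot\theta=p-vc_\theta,\qquad \dot p=-s_\theta(\gamma+v\dot\theta).
 \label{eq:p}
\end{equation}
For $R^2=p^2+2-2c_\theta$ this gives
\begin{equation}
 R\dot R=s_\theta\bigl[(1-\gamma)p-v(p^2+c_\theta)+v^2pc_\theta\bigr].
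 \label{eq:R}
\end{equation}

\paragraph{Removing the terms linear in the speed}
We next use a transformation of the type introduced by Goh~\cite{goh}. Let $\vartheta(x,\psi)$ solve $\partial_x\vartheta=-\cos\vartheta$ with $\vartheta(0,\psi)=\psi$. Define $y=(\psi,q)$ by
\begin{equation}
 \theta=\vartheta(x,\psi),\qquad q=p\,\partial_\psi\vartheta(x,\psi).
 \label{eq:goh}
\end{equation}
Then $|\theta-\psi|\le|x|$, and $y=(\theta,\dot\theta)$ when the cart is parked. Appendix~\ref{app:coord} shows that, for $|x|,|\gamma|\le1$,
\begin{equation}
\begin{aligned}
 \dot\psi&=q+O(|x|),\\
 \dot q&=s_\psi(v^2c_\psi-\gamma)+O(|x|).
\end{aligned}
\label{eq:global}
\end{equation}
If also $|y|\le1$, then
\begin{equation}
\begin{aligned}
 \dot\psi&=q+O(|y|^2+x^2),\\
 \dot q&=(v^2-\gamma)(\psi-x)+O(|y|^2+x^2).
\end{aligned}
\label{eq:local}
\end{equation}
For $\gamma=1$, the energy $H=\frac12q^2+1-c_\psi$ satisfies
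\begin{multline}
 \dot H=q\bigl[x(c_\psi q^2+1-4s_\psi^2)+v^2s_\psi c_\psi\\
 +O(x^2+v^2|x|)\bigr].
 \label{eq:H}
\end{multline}
The implied constants depend only on upper bounds for $|v|$ and $|q|$. In particular they do not depend on $\ddot x$.

\section{Minimum Swing-Up Time Under Cart Limits}

Equation~\eqref{eq:global} suggests the answer. A cart that moves with amplitude $\delta$ and speed $\omega\le1$ can increase a swing of amplitude $r$ at a rate of order $\delta+\omega^2r$. The first term is direct forcing and the second is parametric pumping, so the time needed should be of order $I(\delta,\omega)$. We first prove that no motion does better, and then construct motions that do as well and end exactly at the upright equilibrium.

\subsection{Lower Bound for Every Controller}

The next lemma allows a small initial perturbation, which the feedback of~\cite{jaffar} needs in order to start.

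\begin{lemma}[\textsc{Time to reach the horizontal}]\label{lem:lower}
Suppose the cart is parked at time $0$ and $|(\theta,\dot\theta)(0)|\le d/4$. If an admissible motion first reaches $|\theta|=\pi/2$ at time $T$, then $T\ge c\,\Theta$. Moreover $VT\ge1/6$.
\end{lemma}

\begin{proof}
We bound $T$ below by each term of $\Theta$.

\emph{Acceleration}: Let $r^2=\dot\theta^2+2-2c_\theta$. Then $r\dot r=-\ddot x\dot\theta c_\theta$, so $|\dot r|\le A$. Since $r(0)\le1/4$ and $r(T)\ge\sqrt2$, we get $T\ge1/A$. Also $|\dot\theta|\le1/4+At$, so $\pi/2-1/4\le T/4+AT^2/2$. Hence
\begin{equation}
 T\ge\min\{1,A^{-1/2}\}.
 \label{eq:sqrtA}
\end{equation}

\emph{Speed}: Rescale by $\sigma=\max\{V,1\}$ and put $\nu=V/\sigma\le1$. Then $|v|\le\nu$ and $0\le1-\gamma\le\nu$. In \eqref{eq:R} we have $|s_\theta|\le R$, so $\dot R\le(3+2\sqrt2)\nu\le6\nu$ while $R\le\sqrt2$. Within the rescaled time $\sigma T$, the quantity $R$ rises from at most $1/4$ to at least $\sqrt2$. Thus $VT=\nu\sigma T\ge1/6$.

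\emph{Track, $L>1$}: Here $d=1$, and the last term of $\Theta$ is at most $b/w\le1/V+\min\{1,A^{-1/2}\}$. The speed bound and \eqref{eq:sqrtA} cover this case.

\emph{Track, $L\le1$}: Integrating $v\ddot x$ from the most recent zero of $v$ gives $v^2/2\le2AL$, so $|v|\le2w$. Rescale by $\sigma=\max\{w,1\}$. Then $|v|\le2b$ and $0\le1-\gamma\le b^2$. Let $\varrho^2=q^2+2-2c_\psi$. While $\varrho\le1$, equation~\eqref{eq:global} gives
\[
 \varrho\dot\varrho=qs_\psi(1-\gamma+v^2c_\psi)+O(d\varrho),
\]
and therefore $\dot\varrho\le C(d+b^2\varrho)$. Initially $\varrho\le d/4$. At the final time $|\psi|$ is within $1$ of $\pi/2$, so $\varrho>1/2$. It follows that
\[
 \sigma T\ge c\int_{d/4}^{1/2}\frac{d\varrho}{d+b^2\varrho}
 \ge c\int_0^{1/4}\frac{dr}{2d+b^2r}\ge\frac c8\,I(d,b).\qedhere
\]
\end{proof}

\subsection{Maneuvers That Attain the Bound}

\paragraph{Slow carts}
We add energy by one short pulse per swing, and park the cart between pulses. The use of local controllability at the equilibria and the summation of the logarithmic periods follow~\cite{ovseevich}.

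\begin{lemma}[\textsc{Local steering}]\label{lem:steer}
There are $c_1,\delta_0>0$ with the following property. For $0<\delta\le\delta_0$, any state within $c_1\delta$ of $(0,0,0,0)$ or $(0,0,\pi,0)$ can be joined to that equilibrium, in either direction, in unit time with $|x|,|v|,|\ddot x|\le\delta$.
\end{lemma}

\begin{proof}
The linearizations are $\ddot x=u$, $\ddot\phi=\mp(\phi+u)$, and both are controllable. Choose four bounded inputs whose linear responses at time $1$ form a basis. On their span, the nonlinear endpoint map is a local diffeomorphism at zero. Inputs with $|u|\le\delta$ therefore reach a ball of radius $c_1\delta$, and they keep $|x|,|v|\le\delta$. Reversal gives the other direction.
\end{proof}

For $\delta>0$ and $\Omega\in\{20\pi,40\pi,\dots\}$, define the pulse
\begin{equation}
 x(t)=\delta(1-\cos\Omega t),\qquad0\le t\le\tfrac1{10}.
 \label{eq:pulse}
\end{equation}
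It starts and ends parked. Its peak speed is $\omega\triangleq\delta\Omega$, and its peak acceleration is $\omega^2/\delta$. Put $\eta(r)=\delta+\omega^2r$.

\begin{lemma}[\textsc{Gain from one pulse}]\label{lem:pulse}
There are $\varepsilon_0,\kappa\in(0,1)$ with the following property. Let $(\theta,\dot\theta)(0)=(0,r)$, where $0<r\le2$ and $\eta(r)\le\varepsilon_0r$. For every $r'\in[r,r+\kappa\eta(r)]$, some multiple of \eqref{eq:pulse} by a factor in $[0,1]$ ends with $H=r'^2/2$, $|\theta|\le1$ and $\dot\theta>0$.
\end{lemma}

\begin{proof}
Write $\eta=\eta(r)$, and let $y^0=(\psi^0,q^0)$ be the free motion with the same initial state. On $[0,\frac1{10}]$ we have $r/2\le q^0\le r$ and $rt/2\le\psi^0\le rt\le1/5$. Hence
\[
 1-4\sin^2\psi^0\ge\tfrac12,\qquad \sin\psi^0\cos\psi^0\ge rt/4.
\]
By \eqref{eq:global}, the pulse perturbs the free vector field by $O(\delta+\omega^2|y|)$. For small $\varepsilon_0$, Gronwall's inequality gives $|y-y^0|\le C\eta$, and so $|y|\le Cr$. The same estimate holds for every smaller multiple of the pulse. This proves the assertions about the final $\theta$ and $\dot\theta$.

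Now replace $y$ by $y^0$ in \eqref{eq:H}. The two main terms change by $O(\delta\eta)$ and $O(\omega^2r\eta)$, and the remainder is $O(r\delta^2+r\omega^2\delta)$. All three are $O(\eta^2)$. Since $\int x\,dt=\delta/10$ and $\int tv^2\,dt=\omega^2/400$, the full pulse raises $H$ by at least
\[
 \frac{r\delta}{40}+\frac{r^2\omega^2}{3200}-C\eta^2\ge\frac{r\eta}{6400}
\]
when $\varepsilon_0$ is small. With $\kappa=1/12800$, the final energy is at least $(r+\kappa\eta)^2/2$. The zero multiple leaves $H=r^2/2$, and the intermediate value theorem completes the proof.
\end{proof}

\begin{lemma}[\textsc{Swing-up by pulses}]\label{lem:slow}
There are $\varepsilon_1,C_1>0$ with the following property. If $\delta,\Omega$ are as in \eqref{eq:pulse} and $\omega=\delta\Omega\le\varepsilon_1$, there is a swing-up of duration at most $CI(\delta,\omega)$ with
\[
 |x|\le C_1\delta,\qquad|v|\le C_1\omega,\qquad|\ddot x|\le C_1\omega^2/\delta.
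\]
\end{lemma}

\begin{proof}
Write $I=I(\delta,\omega)$ and $r_0=2\delta/\varepsilon_0$. Note that $\delta\le\omega\le\omega^2/\delta$. For small $\varepsilon_1$ we have $r_0<1$, $\eta(r)\le\varepsilon_0r$ for all $r\ge r_0$, and
\begin{equation}
 I\ge I(\delta,1)\ge\log(1/\delta)\ge1.
 \label{eq:Ilog}
\end{equation}

\emph{Start}: Lemma~\ref{lem:steer} reaches $(0,0,0,r_0)$ with $|x|,|v|,|\ddot x|\le C_1\delta$.

\emph{Small swings}: Use Lemma~\ref{lem:pulse} to pass from $r_n$ to $r_{n+1}=\min\{1,r_n+\kappa\eta(r_n)\}$. After each pulse, wait at most one period for the state $(0,r_{n+1})$. Since $\eta(r_{n+1})\le2\eta(r_n)$, each step except the last contributes at least $\kappa/2$ to $\int_0^1dr/\eta(r)=I$. Thus $r=1$ is reached in at most $2I/\kappa+1$ steps, each of bounded duration.

\emph{Large swings}: Pass from $r=1$ to $r=2$ in $N$ equal steps, where $N=\lceil1/(\kappa\eta(1))\rceil\le I/\kappa+1$. By \eqref{eq:period}, these pulses and the waits between them take time at most
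\[
 C\sum_{i=1}^N\bigl(1+\log(N/i)\bigr)\le2CN.
\]

\emph{Capture}: The last pulse leaves the cart parked and the pole exactly on the homoclinic orbit $\dot\theta=2\cos(\theta/2)$, with $|\theta|\le1$. After a further time $\log(1/\delta)+C$, the state is within $c_1\delta$ of the upright equilibrium. Lemma~\ref{lem:steer} finishes the maneuver. By \eqref{eq:Ilog}, the total time is at most $CI$.
\end{proof}

\paragraph{Fast carts}
A fast cart cannot wait for gravity to return the pole, and the unit time in Lemma~\ref{lem:steer} may already be too long. We instead shake the pole away from each equilibrium and join the two motions on a common rotation orbit. After rescaling, a fast cart corresponds to small $\gamma$.

\begin{lemma}[\textsc{Swing-up by shaking}]\label{lem:fast}
There are $\gamma_1,\delta_1\in(0,\frac12)$ with the following property. For $0<\gamma\le\gamma_1$ and $0<\delta\le\delta_1$, system \eqref{eq:eom} has a swing-up of duration at most $C\log(1/\delta)$ with
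\[
 |x|\le2\delta,\qquad|v|\le\sqrt2,\qquad|\ddot x|\le2/\delta.
\]
\end{lemma}

\begin{proof}
\emph{Escape}: Let $|\gamma|\le\gamma_1$, with either sign. Start from $y=0$ and take $x=-\delta(1-\cos(\sqrt2\,t/\delta))$. This motion satisfies the stated bounds and has period $h=\sqrt2\pi\delta$. Over a period, $v^2$ has mean $1$ and $v^2x$ has mean $-\delta$.

Let $y_n=(\psi_n,q_n)=y(nh)$ and $\rho_n=|y_n|+\delta$. While $\rho_n$ is small, \eqref{eq:local} gives $|y-y_n|\le Ch\rho_n\le C\rho_n^2$ during the next period. Put
\[
 U_n=\psi_n+\delta+q_n,\qquad S_n=\psi_n+\delta-q_n.
\]
Integrating \eqref{eq:local} over that period yields
\begin{align*}
 U_{n+1}&=(1+h)U_n+he_n,\\
 S_{n+1}&=(1-h)S_n+he_n',
\end{align*}
with $|e_n|,|e_n'|\le C\rho_n(\rho_n+\gamma_1)$ and $U_0=S_0=\delta$.

Fix a small absolute constant $U_*$, and take $\gamma_1\le U_*$ and $\delta_1\le U_*/4$. We claim that, up to and including the first $n$ with $U_n>U_*$,
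\begin{equation}
 U_n\ge\delta(1+h/2)^n,\qquad|S_n|\le\delta+U_n/2.
 \label{eq:cone}
\end{equation}
Indeed, \eqref{eq:cone} implies $\rho_n\le5U_n$. If also $U_n\le U_*$, then $|e_n|,|e_n'|\le U_n/2$ by the choice of $U_*$. Hence $U_{n+1}\ge(1+h/2)U_n$ and
\[
 |S_{n+1}|\le(1-h)(\delta+U_n/2)+hU_n/2\le\delta+U_{n+1}/2,
\]
which proves the claim. So at some time $nh\le C\log(1/\delta)$ the cart is parked and
\[
 \dot\theta=q_n=\tfrac12(U_n-S_n)\ge q_*\triangleq U_*/8.
\]

\emph{Matching}: Decrease $\gamma_1$ so that $\gamma_1\le q_*^2/8$, and let $E=\dot\theta^2/2-\gamma c_\theta$. The motion above ends with $E\ge3q_*^2/8$, whereas a cart that stays parked gives $E=-\gamma$. By continuity, some multiple of the motion by a factor in $[0,1]$ ends with $E=q_*^2/4$.

Inversion preserves $E$. Applying this construction to both $\gamma$ and $-\gamma$ therefore joins each equilibrium to the level $E=q_*^2/4$, with the cart parked on arrival. On this level $|\dot\theta|\ge q_*/2$, so it consists of two rotation orbits of period at most $4\pi/q_*$. Reverse the motion that leaves the upright equilibrium, and reflect it if necessary so that both pieces use the same orbit. A wait of at most one period joins them.
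\end{proof}

\subsection{Overall Minimum-Time Law}

\begin{theorem}[\textsc{Minimum swing-up time}]\label{thm:main}
There are absolute constants $c,C>0$ such that, for all $0<V<\infty$ and $0<L,A\le\infty$,
\[
 c\,\Theta\le T^*(L,V,A)\le C\,\Theta,
\]
where $\Theta$ is given by \eqref{eq:Theta} and \eqref{eq:dwb}.
\end{theorem}

\begin{proof}
The lower bound is Lemma~\ref{lem:lower}. For the upper bound put $w_1=\sqrt{2/(\delta_1\gamma_1)}>1$, and let $c_2$ be a small absolute constant.

\emph{Case A} ($w\ge w_1$): Take $\delta=\delta_1d$ and rescale by $\sigma=w\sqrt{\delta_1/2}$, so that $\gamma=\sigma^{-2}\le\gamma_1$. In the original units, the swing-up of Lemma~\ref{lem:fast} has $|x|\le d$, $|v|\le w$ and $|\ddot x|\le w^2/d\le A$. Its duration is at most $Cw^{-1}\log(1+1/d)\le C\Theta$.

\emph{Case B} ($w<w_1$ and $b\ge d$): Take $\delta=c_2d$ and $\Omega=20\pi\lceil b/d\rceil$. Then $c_2b\le\omega\le40\pi c_2b$ and
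\[
 \omega^2/\delta\le(40\pi)^2c_2b^2/d\le(40\pi)^2c_2A.
\]
For small $c_2$, Lemma~\ref{lem:slow} applies and its swing-up is admissible. The duration is at most $Cc_2^{-2}I(d,b)\le Cc_2^{-2}w_1\Theta$.

\emph{Case C} ($b<d$): Here $w=b<d$, so $\min\{V,A\}<d$. Take $\delta=c_2\min\{V,A\}$ and $\Omega=20\pi$. For small $c_2$, Lemma~\ref{lem:slow} again gives an admissible swing-up. Its duration is at most $C/\delta\le Cc_2^{-1}(1/V+1/A)$.
\end{proof}

\begin{remark}[\textsc{The price of a short track}]\label{rmk:short}
Fix $V$ and let $L\to0$. If $A$ is fixed and finite, then
\[
 T^*\asymp\frac{\log(1+A)}{AL},
\]
so the shortest track for a long time $T$ has length of order $1/T$. If $A$ may depend on $L$, then $T^*=O(\log(1/L))$ exactly when $AL$ stays bounded away from zero.
\end{remark}

\subsection{Exact Rate on a Short Track}

In this subsection $A=\infty$, the speed limit $V$ is fixed, and constants may depend on $V$.

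\paragraph{Growth near the hanging equilibrium}
By \eqref{eq:local}, the motion near $y=0$ is governed by
\begin{equation}
 \ddot\psi=(\beta(t)-1)\psi,\qquad0\le\beta(t)\le V^2,
 \label{eq:hill}
\end{equation}
where $\beta=v^2$. Put $\lambda_0=\sqrt{\max\{V^2-1,0\}}$, and for $z\ge\lambda_0$ let
\begin{equation}
 J(z)\triangleq\int_z^\infty\frac{V^2(\zeta-z)\,d\zeta}{(\zeta^2+1-V^2)(\zeta^2+1)}.
 \label{eq:J}
\end{equation}
This function is continuous and decreasing, with values in $(0,\infty]$. Define
\begin{equation}
\begin{gathered}
 \lambda\triangleq\min\{z\ge\lambda_0: J(z)\le\pi z\},\\
 \Lambda\triangleq\sqrt{1+V^2},\qquad\tau(V)\triangleq\frac1\lambda+\frac1\Lambda.
\end{gathered}
\label{eq:tau}
\end{equation}
Then $\lambda>0$, and $J(\lambda)=\pi\lambda$ whenever $\lambda>\lambda_0$.

\begin{lemma}[\textsc{Largest growth rate}]\label{lem:growth}
For every measurable $\beta$, the transition matrix of \eqref{eq:hill} from time $s$ to time $t\ge s$ has norm at most $Ce^{\lambda(t-s)}$. There is a piecewise constant $\beta_*$ with values in $\{0,V^2\}$ and some period $P_*$ whose monodromy matrix has eigenvalues $e^{\pm\lambda P_*}$.
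\end{lemma}

This lemma is an instance of the known worst-case analysis of planar switched systems~\cite{pyatnitskiy,margaliot}. Appendix~\ref{app:growth} gives a direct proof.

\paragraph{The nonlinear problem}
The pole needs time $\lambda^{-1}\log(1/L)$ to leave the bottom and $\Lambda^{-1}\log(1/L)$ to settle at the top. Everything in between takes bounded time.

\begin{theorem}[\textsc{Exact short-track law}]\label{thm:rate}
For every fixed $V>0$, as $L\to0$,
\[
 T^*(L,V,\infty)=\tau(V)\log\frac1L+O_V(1).
\]
\end{theorem}

\begin{proof}
\emph{Lower bound}: Take an admissible swing-up with $L\le1/2$. Let $t_1$ be the first time at which $|y|=1$. On $[0,t_1]$, system \eqref{eq:local} is \eqref{eq:hill} with $\beta=v^2$ and a forcing term $O(L+|y|^2)$. Lemma~\ref{lem:growth} and variation of constants give
\[
 |y(t)|\le Z(t)\triangleq C\int_0^te^{\lambda(t-s)}\bigl(L+|y(s)|^2\bigr)ds.
\]
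Thus $Z(0)=0$, $Z(t_1)\ge1$ and $\dot Z\le\lambda Z+C(L+Z^2)$. Therefore
\begin{align*}
 t_1&\ge\int_L^1\frac{dZ}{\lambda Z+C(L+Z^2)}\\
 &\ge\int_L^1\Bigl(\frac1{\lambda Z}-\frac{C(L+Z^2)}{\lambda^2Z^2}\Bigr)dZ
 \ge\frac1\lambda\log\frac1L-\frac{2C}{\lambda^2}.
\end{align*}
Now reverse and invert the swing-up. The linear equation becomes $\ddot\psi=(1+\beta)\psi$, along which $\Lambda|\psi|+|\dot\psi|$ grows at exponential rate at most $\Lambda$. The same argument gives a final time interval of length at least $\Lambda^{-1}\log(1/L)-C$ on which $\theta$ is within $3/2$ of the upright position. On $[0,t_1]$ we have $|\theta|\le3/2$. Since $3<\pi$, the two intervals are disjoint and their lengths add.

\emph{Upper bound}: We first construct a trajectory of the averaged system
\begin{equation}
 \ddot\psi=s_\psi\bigl(\beta(t)c_\psi-1\bigr),\qquad0\le\beta\le V^2,
 \label{eq:averaged}
\end{equation}
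with piecewise constant $\beta$. We then realize it by a cart motion.

\emph{Phase 1 (departure)}: With $\beta=\beta_*$, the time-$P_*$ map of \eqref{eq:averaged} is smooth and has a hyperbolic fixed point at $0$. On its local unstable manifold the inverse map has the form $\xi\mapsto e^{-\lambda P_*}\xi+O(\xi^2)$. Fix a point $y_*\ne0$ on this manifold, close to $0$ and with $H(y_*)<1$. Its $n$th preimage has norm at most $Ce^{-\lambda nP_*}$. Hence some point of norm at most $c_1L$ reaches $y_*$ in time at most $\lambda^{-1}\log(1/L)+C$.

\emph{Phase 2 (transfer)}: Along \eqref{eq:averaged}, $\dot H=\frac\beta2\frac d{dt}s_\psi^2$. Consider an arc of a free swing on which $s_\psi^2$ increases and the speed does not vanish. A constant $\beta\in[0,V^2]$ applied on this arc can only increase the speed at each angle. It raises $H$ by any chosen amount up to $V^2/2$ times the increase of $s_\psi^2$.

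Start from $y_*$, and set $\beta=0$ off the chosen arcs. Use a fixed short arc leaving $\psi=0$ finitely many times to reach $H=3/2$. The amplitude is now $2\pi/3$. Then use the arc from $-3\pi/5$ to $-\pi/2$ finitely many times to reach $H=2$, and coast to $(\psi,\dot\psi)=(0,2)$. This phase does not depend on $L$.

\emph{Phase 3 (arrival)}: From $(0,2)$ take $\beta=V^2$. Then $\dot\psi^2=2+2c_\psi+V^2s_\psi^2$. So $\phi=\pi-\psi$ decreases to zero, with $\dot\phi=-\Lambda\phi+O(\phi^3)$. The state comes within $c_1L/2$ of $(\pi,0)$ in time at most $\Lambda^{-1}\log(1/L)+C$.

\emph{Realization}: Fix $L$ and the trajectory just constructed. Divide each interval on which $\beta$ is constant into short cells. On each cell let $v=\sqrt\beta\,\chi$, where $\chi$ is Lipschitz, vanishes at the ends, is odd about the midpoint, and satisfies $|\chi|\le1$ with equality outside a small fraction of the cell. The cart is parked at the end of every cell, and $|v|\le V$. Both $\sup|x|$ and $\int|v^2-\beta|\,dt$ can be made arbitrarily small. By \eqref{eq:global} and Gronwall's inequality, we can arrange that $|x|\le L$ and that the final $y$ is within $c_1L/2$ of the endpoint of the averaged trajectory.

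For $L\le\min\{\delta_0,V\}$, Lemma~\ref{lem:steer} with $\delta=L$ joins the two ends to the equilibria. This adds two units of time.
\end{proof}

\begin{corollary}[\textsc{Best excursion bound}]\label{cor:track}
Let $L^*(T,V)$ be the infimum of $\sup|x|$ over swing-ups of duration at most $T$ with $|v|\le V$ and unrestricted acceleration. For fixed $V$, as $T\to\infty$,
\[
 L^*(T,V)=\exp\bigl(-T/\tau(V)+O_V(1)\bigr).
\]
\end{corollary}

\begin{proof}
The function $T^*$ is nonincreasing in $L$. For a large constant $B$ and all large $T$, Theorem~\ref{thm:rate} gives $T^*<T$ at $L=e^{-T/\tau+B}$ and $T^*>T$ at $L=e^{-T/\tau-B}$.
\end{proof}

\begin{remark}[\textsc{A critical speed}]
For $V>1$, direct integration gives
\[
 J(\lambda_0)-\pi\lambda_0=\log\frac{\sqrt{1+\lambda_0^2}}{2\lambda_0}-\lambda_0\Bigl(\frac\pi2+\arctan\lambda_0\Bigr).
\]
This expression decreases in $V$ and vanishes at $V_c\approx1.044$. For $V\ge V_c$, steady shaking attains the optimal rate and
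\[
 \tau(V)=\frac1{\sqrt{V^2-1}}+\frac1{\sqrt{V^2+1}}.
\]
For $V<V_c$, the rate is attained by shaking only during part of each rising swing, which is parametric resonance.
\end{remark}

\subsection{Sharp Constants for the Speed--Time Product}

We return to the product in \eqref{eq:source}. Let $T_h(V)$ be the infimum of the times needed to reach $|\theta|=\pi/2$ from $(0,0,0,0)$ when the only constraint is $|v|\le V$. From this initial state, any handoff at or above the horizontal has $T_{\mathrm{sw}}\ge T_h(V)$. Lemma~\ref{lem:lower} and Theorem~\ref{thm:main} give $VT_h(V)\asymp1$ for all $V$.

\begin{theorem}[\textsc{Limits of the product}]\label{thm:product}
For $V\ge1$ we have $VT_h(V)\ge\pi/2$. Moreover,
\begin{align*}
 \lim_{V\to\infty}VT_h(V)&=\frac\pi2,\\
 \lim_{V\to0}VT_h(V)&=\int_0^{\sqrt2}\K(r/2)\,dr\approx2.335.
\end{align*}
\end{theorem}

\begin{proof}
\emph{Upper bounds}: Set $v=-V$ at time zero, and reverse $v$ whenever $\theta$ returns to zero. By \eqref{eq:p}, the pole leaves the bottom at the successive speeds $r_n=(2n+1)V$, $n\ge0$. Each half-swing with $r_n\le\sqrt2$ lasts $2\K(r_n/2)$. The first one with $r_n>\sqrt2$ crosses the horizontal transversally in bounded time. Solutions of \eqref{eq:p} depend continuously on bounded $v$ in the $L^1$ norm, so smoothing the jumps costs arbitrarily little time. Hence
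\[
 VT_h(V)\le\sum_{r_n\le\sqrt2}2V\K(r_n/2)+O(V),
\]
and the Riemann sum tends to the stated integral as $V\to0$. For $V>\sqrt2$, the first swing gives $T_h(V)\le\pi/(2\sqrt{V^2-2})$.

\emph{Lower bound as $V\to0$}: Let $\Phi(r)=\int_0^r\K(u/2)\,du$ and $\Gamma=s_\theta(p^2+c_\theta)$. Along a free oscillation with $R=r\le\sqrt2$, we have $\Gamma=-\frac d{dt}(pc_\theta)$, and $\Gamma$ has the sign of $\theta$. So $|\Gamma|$ has integral $4r$ over a period.

Fix a small $\varepsilon>0$. A motion that reaches the horizontal contains a time interval on which $R$ goes from $\varepsilon$ to $\sqrt2$ and stays between these values. Start at a time in this interval, with $R=r$. For the next $P(r)$ units of time, $(\theta,p)$ stays within $O(V)$ of the free motion. By \eqref{eq:R}, $R^2/2$ increases by at most $4Vr+O(V^2)$. Thus $\Phi(R)$ increases by at most $VP(r)(1+O_\varepsilon(V))$. Sum over consecutive periods; the last incomplete one changes $\Phi(R)$ by $O(V)$. This gives $\liminf_{V\to0}VT_h(V)\ge\Phi(\sqrt2)-\Phi(\varepsilon)$, and we let $\varepsilon\to0$.

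\emph{Lower bound for $V\ge1$}: Rescale by $V$, so that $|v|\le1$ and $0<\gamma\le1$. Up to the first time at which $|\theta|=\pi/2$, define the Lipschitz functions
\[
 N(t)=\max_{[0,t]}\bigl(|p|+c_\theta\bigr),\qquad\Psi=\frac{\pi/2-|\theta|}{N}.
\]
Then $N\ge1$, $|\dot\theta|\le N$, and $\Psi$ goes from $\pi/2$ to $0$. It suffices to show that $\dot\Psi\ge-1$ almost everywhere.

This is clear where $\dot N=0$. At almost every other time, $N$ agrees with $|p|+c_\theta$ in value and derivative. By reflection assume $p\ge0$, and put $e=1+v\in[0,2]$. Equation~\eqref{eq:p} gives
\[
 \dot\theta=N-ec_\theta,\qquad\dot N=-s_\theta(\gamma+e\dot\theta).
\]
In particular $\theta\ne0$. Put $a=(\pi/2-|\theta|)|s_\theta|$. Since $u\le\tan u$ on $[0,\pi/2)$, we have $a\le c_\theta$. If $\theta>0$, then
\[
 N^2(1+\dot\Psi)=e(c_\theta N+a\dot\theta)+a\gamma\ge0.
\]
If $\theta<0$, then
\[
 N^2(1+\dot\Psi)=N^2-a\gamma+(N-ec_\theta)(N-ea).
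\]
This is nonnegative when the product is nonnegative. Otherwise $ea<N<ec_\theta$, so $e>1$ and $0<ec_\theta-N\le1$. The product is then at least $-(N-a)$, and the sum is at least $N^2-N+a(1-\gamma)\ge0$.
\end{proof}

\section{Numerical Evaluation}

The values in this section are evaluations of the formulas above; no simulation is involved. The example in~\cite{jaffar} has $\ell=0.5$\,m, $g=9.81$\,m\,s$^{-2}$ and $\bar v=0.981$\,m\,s$^{-1}$. Thus $V\approx0.443$, and the time unit is $0.226$\,s.

\emph{Speed--time product:} The value reported in~\cite{jaffar} is $\bar vT_{\mathrm{sw}}\approx11.8$\,m. The LQR ellipsoid reported there has $|\theta-\pi|\le1.44$, so it lies above the horizontal. For this pole, the two limits in Theorem~\ref{thm:product} are $1.17$\,m for a slow cart and $0.79$\,m for a fast one. By Lemma~\ref{lem:lower}, no choice of gains or controller can drive the product to zero.

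\emph{Short-track rate:} At $V\approx0.443$, equation~\eqref{eq:tau} gives $\lambda\approx0.033$, $\Lambda\approx1.094$ and $\tau\approx31$, or about $7.1$\,s. With unrestricted acceleration, each halving of a very short track therefore costs about $4.9$\,s on average. For comparison, $\tau(1)\approx4.8$ and $\tau(2)\approx1.02$.

\section{Conclusion}

For the frictionless cart-pole we determined the minimum rest-to-rest swing-up time, up to absolute constants, under all limits on cart position, speed and acceleration. An excursion bound of the form $\bar vT_{\mathrm{sw}}$, for a handoff above the horizontal, cannot fall below a constant multiple of the pole length. The excursion itself can be far smaller. At a fixed speed limit, its optimum decays as $1/T$ under a fixed acceleration limit, and as $e^{-T/\tau(V)}$ without one.

The constants in Theorem~\ref{thm:main} are not optimized. The maneuvers assume an exact model, and we make no claim about their robustness. We also leave open whether $VT_h(V)\ge\pi/2$ holds at every speed; Theorem~\ref{thm:product} proves it for $V\ge1$ and for all sufficiently small $V$.

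\appendices
\section{Transformed Dynamics and the Largest Growth Rate}

\subsection{Derivation of \eqref{eq:global}--\eqref{eq:H}}\label{app:coord}
Let $j=\partial_\psi\vartheta$ and $j_\psi=\partial_\psi j$. Then $\partial_xj=j\sin\vartheta$ and $j(0,\psi)=1$. So $j>0$, and \eqref{eq:goh} is a smooth change of variables.

Differentiating $\theta=\vartheta(x,\psi)$ gives $\dot\theta=-vc_\theta+j\dot\psi$, that is, $p=j\dot\psi$. Differentiating $q=jp$ gives
\[
 \dot q=j\dot p+vjs_\theta p+j_\psi\dot\psi\,p.
\]
By \eqref{eq:p}, $\dot p=-\gamma s_\theta-vps_\theta+v^2s_\theta c_\theta$. The terms linear in $v$ cancel, leaving the exact equations
\begin{equation}
 \dot\psi=\frac q{j^2},\qquad
 \dot q=\frac{j_\psi q^2}{j^3}+j\sin\vartheta\,(v^2\cos\vartheta-\gamma).
 \label{eq:exact}
\end{equation}
The function $\vartheta-\psi$ is smooth and $2\pi$-periodic in $\psi$. Uniformly in $\psi$ and for $|x|\le1$,
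\begin{align*}
 \vartheta&=\psi-xc_\psi+O(x^2),\\
 j&=1+xs_\psi+O(x^2),\\
 j_\psi&=xc_\psi+O(x^2).
\end{align*}
Substitution in \eqref{eq:exact} gives \eqref{eq:global} and \eqref{eq:local}. For $\gamma=1$,
\[
 \dot H=q\Bigl[\frac{j_\psi q^2}{j^3}-j\sin\vartheta+\frac{s_\psi}{j^2}+v^2j\sin\vartheta\cos\vartheta\Bigr].
\]
The first three terms in the bracket sum to $x(c_\psi q^2+c_\psi^2-3s_\psi^2)+O(x^2)$. The last equals $v^2s_\psi c_\psi+O(v^2|x|)$. This is \eqref{eq:H}.

\subsection{Proof of Lemma~\ref{lem:growth}}\label{app:growth}
Write a nonzero solution of \eqref{eq:hill} as $\psi=\varrho\sin\alpha$, $\dot\psi=\varrho\cos\alpha$. Then
\[
 \dot\varrho/\varrho=\beta s_\alpha c_\alpha,\qquad\dot\alpha=1-\beta s_\alpha^2.
\]
Let $\alpha_0=\arccot\lambda\in(0,\pi/2)$. Let $f$ be the $\pi$-periodic function that vanishes on $[\alpha_0,\pi]$ and equals
\[
 f(\alpha)=\frac{V^2s_\alpha(c_\alpha-\lambda s_\alpha)}{1-V^2s_\alpha^2}\quad\text{on }(0,\alpha_0).
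\]
Since $V^2\le1+\lambda^2$, the numerator and denominator are positive on $(0,\alpha_0)$. The function $f$ is bounded: if $\lambda>\lambda_0$, the denominator is bounded away from zero, and if $\lambda=\lambda_0$, then $f=V^2/(\cot\alpha+\lambda)$ on that interval. The substitution $\zeta=\cot\alpha$ gives $\int_0^\pi f=J(\lambda)$.

Put $\mu=\pi\lambda/J(\lambda)\ge1$. Then $G(\alpha)=\int_0^\alpha(\mu f-\lambda)$ is Lipschitz and $\pi$-periodic. Almost everywhere,
\begin{multline}
 \frac d{dt}\bigl(\log\varrho-G(\alpha)\bigr)-\lambda\\
 =\beta s_\alpha(c_\alpha-\lambda s_\alpha)-\mu f(\alpha)(1-\beta s_\alpha^2).
 \label{eq:G}
\end{multline}
Jumps of $f$ cause no difficulty, because $\dot\alpha=0$ almost everywhere on each level set of $\alpha$.

The right side of \eqref{eq:G} is $\pi$-periodic in $\alpha$. On $[\alpha_0,\pi]$ it is nonpositive, because $f=0$ and $c_\alpha\le\lambda s_\alpha$. On $(0,\alpha_0)$ it is nonpositive because
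\[
 \mu f(1-\beta s_\alpha^2)\ge f(1-V^2s_\alpha^2)=V^2s_\alpha(c_\alpha-\lambda s_\alpha).
\]
As $G$ is bounded, $\varrho(t)\le Ce^{\lambda(t-s)}\varrho(s)$ for $t\ge s$.

If $\lambda=\lambda_0$, take $\beta_*\equiv V^2$, so that $\ddot\psi=\lambda^2\psi$. If $\lambda>\lambda_0$, then $\mu=1$. Start at $\alpha=0$, and take $\beta_*=V^2$ when $\alpha\in(0,\alpha_0)$ modulo $\pi$, and $\beta_*=0$ otherwise. Then $\dot\alpha$ is bounded below by a positive constant, and the right side of \eqref{eq:G} vanishes. In the time $P_*$ that $\alpha$ needs to advance by $2\pi$, the state is multiplied by $e^{\lambda P_*}$. The monodromy matrix has determinant one, so its other eigenvalue is $e^{-\lambda P_*}$.\hfill$\square$

\end{document}
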